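\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[ruled,algo2e]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\hfill $\Box$}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\qed\par\smallskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1.}}{\qed\par\smallskip}

\newcommand{\shazoo}{\textsc{Shazoo}}
\newcommand{\vote}{\textsc{Vote}}
\newcommand{\clock}{\textsc{Clock}}
\newcommand{\spin}{\{-1,+1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\ve}{\varepsilon}

\title{Keep the Leaves, Lose the Tree:\\
Optimal Removal of Steiner Nodes from Weighted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
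A vertex sparsifier replaces a network by a graph on its terminals while approximately preserving all minimum cuts between them. For trees with unit weights the best approximation factor is known to be $2$. For weighted trees it was only known to be a constant. We prove that this constant is exactly $4$, and that it is attained by an explicit graph. We also show that the Steiner nodes of any tree can be contracted at random so that each distance grows by at most $2e \approx 5.44$ in expectation, whereas deterministic contractions must lose $8$. The factor $2e$ is optimal, and it is also the sharp constant in Matou\v{s}ek's theorem on extending Banach space valued Lipschitz maps from subsets of trees. Both upper bounds treat the removal of Steiner nodes as a node prediction problem, with predictors that resemble the \shazoo\ algorithm.
\end{abstract}

\section{Introduction}
In many network problems only a few nodes, the terminals, are of interest. The others, called Steiner nodes, matter only through the cuts, flows and distances they induce among the terminals. Moitra~\cite{Moi09} and Leighton and Moitra~\cite{LM10} asked how accurately cuts and flows can be reproduced by a graph that has no Steiner nodes at all. Such a graph is a \emph{vertex sparsifier}, and its approximation factor is its \emph{quality}. On general graphs the best quality grows with the number of terminals~\cite{CLLM10,MM10}. It is bounded on graphs that exclude a fixed minor, and in particular on trees~\cite{Moi09,LM10,EGK14}. Much of the later work improves the quality by keeping some Steiner nodes ---see, e.g., \cite{CT24}.

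Even on trees the picture is incomplete. Goranci and R\"acke~\cite{GR16} obtained quality $2$ for \emph{unweighted} trees, and showed that stars allow nothing better. This leaves the weighted case, for which we know of no lower bound above $2$ and no upper bound claimed to be tight. The situation for distances is similar. Gupta~\cite{Gup01} removed the Steiner nodes of any tree with distortion $8$, and Chan, Xia, Konjevod and Richa~\cite{CXKR06} proved that $8$ is optimal for deterministic constructions. The optimal expected distortion of a random contraction, the notion studied in~\cite{EGK14}, does not appear to be known. A third form of the question comes from metric geometry. Matou\v{s}ek~\cite{Mat90} proved that a Lipschitz map from a subset of a tree into a Banach space extends to the whole tree, at the price of a universal factor in the Lipschitz constant ---see also~\cite{LN05}. To our knowledge, the best factor has not been determined.

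In this paper we answer all three questions. The sharp constants are as follows.
\begin{center}
\begin{tabular}{l|c|c}
Worst case over all weighted trees & Previously & This paper\\
\hline
Quality of cut sparsifiers & $\ge 2$, $\scO(1)$ & $4$\\
Quality of mixtures of retractions (cuts or flows) & $\ge 2$, $\scO(1)$ & $2e$\\
Expected distortion of random contractions & $\le 8$ & $2e$\\
Lipschitz extension into $L_1$ & $\scO(1)$ & $4$\\
Lipschitz extension into Banach spaces & $\scO(1)$ & $2e$
\end{tabular}
\end{center}
In particular, the theorem of~\cite{GR16} fails on weighted trees, for cuts as well as for flows. There is one related constant that we do not determine: for unrestricted flow sparsifiers we only show that the answer lies between $4$ and $2e$.

A related method is the \shazoo\ algorithm of Vitale, Cesa-Bianchi, Gentile and Zappella~\cite{VCGZ11}, which closed a gap between unweighted and weighted trees in online node classification. \shazoo\ splits a tree into lines whose endpoints are labeled nodes or forks. It decides the label of a fork from a score computed by a minimum cut recursion. Every node that is left undecided inherits the label of a decided node nearby. The link with our problem is that a sparsifier must never underestimate a cut of the tree. To prove this, one has to take labels on the terminals and \emph{predict} labels for the Steiner nodes so that the resulting cut is light.

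We design two predictors for this task. The first, \vote, uses a recursion like that of \shazoo\ to weigh the terminals below each fork, and regards a fork as undecided whenever its score falls in a randomly placed interval of length one. The second, \clock, divides each line between its two endpoints. Where \shazoo\ uses the midpoint, \clock\ uses random division points, synchronized across lines. Our proofs are self-contained. Borrowed ideas are credited where they appear.

\section{Preliminaries and notation}\label{s:prel}
Let $T=(V,E)$ be a finite tree and let $K\subseteq V$ be a set of at least two \textbf{terminals}. An edge $(u,v)$ may carry a \textbf{weight} $W_{u,v}>0$, used for cuts and flows, and a \textbf{length} $\ell_{u,v}>0$, used for distances. The two are unrelated. We write $d$ for the path metric of the lengths. The letter $e$ always denotes the base of the natural logarithm.

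The \textbf{cutsize} of a labeling of the nodes by $\pm1$ is the total weight of the edges whose endpoints disagree. For $x\in\spin^K$, let $\Phi_T(x)$ be the least cutsize of a labeling of $V$ that extends $x$. For a graph $H$ on $K$ with weights $H_{a,b}\ge 0$, let $\Phi_H(x)$ be the cutsize of $x$ in $H$. Then $H$ is a \textbf{cut sparsifier} of quality $q$ if
\[
\Phi_T(x)\le\Phi_H(x)\le q\,\Phi_T(x)\qquad\text{for all } x\in\spin^K .
\]
It is a \textbf{flow sparsifier} of quality $q$ if every multicommodity demand on $K$ that is routable in $T$ is routable in $H$, and every demand routable in $H$ is routable in $T$ after division by $q$. By the max-flow min-cut theorem, a flow sparsifier is a cut sparsifier of the same quality.

The \textbf{load} $\load_H(u,v)$ of a tree edge is the sum of $H_{a,b}$ over the pairs $\{a,b\}$ that the edge separates. We have
\begin{equation}\label{eq:load}
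\Phi_H\le q\,\Phi_T
\quad\Longleftrightarrow\quad
\load_H(u,v)\le q\,W_{u,v}\ \text{ for all }(u,v)\in E .
\end{equation}
For the forward implication, label the terminals by their side of $(u,v)$. For the converse, note that any labeling of $V$ cuts some edge on the path between two disagreeing terminals. When (\ref{eq:load}) holds, every choice of lengths satisfies
\begin{equation}\label{eq:volume}
\sum_{\{a,b\}}H_{a,b}\,d(a,b)=\sum_{(u,v)\in E}\ell_{u,v}\,\load_H(u,v)\le q\sum_{(u,v)\in E}W_{u,v}\,\ell_{u,v} .
\end{equation}

A \textbf{retraction} (or $0$-extension) is a map $f:V\to K$ that fixes every terminal. It defines a graph $T_f$ on $K$, obtained by adding each weight $W_{u,v}$ to the pair $\{f(u),f(v)\}$ and discarding loops. A \textbf{mixture} is a convex combination of such graphs, with no further rescaling. Every demand routable in $T$ is routable in each $T_f$, and hence in every mixture. A \textbf{contraction} is a retraction whose fibers $f^{-1}(a)$ are connected. In this case $T_f$ is a tree. Giving its edge $\{a,b\}$ the length $d(a,b)$ yields the metric
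\[
d_f(a,b)=\sum_{(u,v)\text{ on the path from $a$ to $b$ in $T$}} d\bigl(f(u),f(v)\bigr)\ \ge\ d(a,b).
\]
A random contraction has \textbf{expected distortion} $\alpha$ if $\E\,d_f(a,b)\le\alpha\, d(a,b)$ for all $a,b\in K$.

In a rooted tree, $K_v$ is the set of terminals in the subtree of $v$, $C_v$ is the set of children of $v$, and $v^\uparrow$ is the parent of $v$.

\section{Two lower bounds for weighted trees}\label{s:lower}
We begin with what cannot be achieved. All proofs are collected at the end of the paper.

\begin{theorem}\label{th:lb4}
For every $\ve>0$ there is a weighted tree, whose terminals are its leaves, with the following properties.
\begin{itemize}
\item[(i)] Every cut sparsifier, and hence every flow sparsifier, has quality at least $4-\ve$.
\item[(ii)] For suitable lengths, there is a $1$-Lipschitz map from $K$ into a finite-dimensional $L_1$ space all of whose extensions to $V$ have Lipschitz constant at least $4-\ve$.
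\end{itemize}
\end{theorem}
The hard labelings are produced by a random walk that tends to keep its direction, run from the root until it leaves an interval. The direction of the walk describes a flow, which certifies that $\Phi_T$ is large. If the interval is so short that the walk stops after one step, we get the balanced labelings of a star and the bound $2$ of~\cite{GR16}. Longer intervals push the bound to $4$.

Retractions and arbitrary Banach spaces cost more.

\begin{theorem}\label{th:lb2e}
Let $T$ be the complete binary tree of height $n$ with unit lengths, and let $K$ be its set of leaves. As $n\to\infty$, the following hold.
\begin{itemize}
\item[(i)] Every random contraction has expected distortion at least $2e-o(1)$.
\item[(ii)] There is a $1$-Lipschitz map from $K$ into a finite-dimensional normed space all of whose extensions to $V$ have Lipschitz constant at least $2e-o(1)$.
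\item[(iii)] For suitable weights, every mixture $H$ with $\Phi_H\le q\,\Phi_T$ has $q\ge 2e-o(1)$.
\end{itemize}
\end{theorem}
The next section describes two algorithms that match these bounds.

\section{The Vote and Clock algorithms}\label{s:alg}
Both algorithms start by simplifying the tree as \shazoo\ does, with terminals in the role of revealed nodes. First, we repeatedly delete leaves that are not terminals. A deleted node copies the label of the node from which it hangs, at no cost. Second, we split the remaining tree at every terminal. This gives edge-disjoint subtrees, which we call \textbf{blocks}, and the terminals of a block are exactly its leaves.

Blocks share only terminals. Hence $\Phi_T$ is the sum of the corresponding functions of the blocks, sparsifiers of the blocks add up to a sparsifier of $T$, and contractions of the blocks combine into a contraction of $T$. A block consisting of one edge is left as it is. We may therefore assume that $T$ is a single block, rooted at a Steiner node $r$.

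\vote\ is given in Algorithm~\ref{alg:vote}. The number $c_v$ is the weight of the lightest cut separating $v$ from $K_v$. It is the score that the recursion of~\cite{VCGZ11} assigns to $v$, within its subtree, when all of $K_v$ is labeled $+1$. The \textbf{trimmed weight} $w_v$ is the part of the weight of the edge above $v$ that the subtree can actually use, and the \textbf{surplus} $s_v$ is what remains of $c_v$. Each Steiner node is replaced by a clique on the terminals below it, scaled by its surplus.

\begin{algorithm2e}[h]
Set $w_a=W_{a,a^\uparrow}$ and let $\nu_a$ be the point mass at $a$, for every leaf $a$\\
\For{each Steiner node $v$, children before parents}{
Set $c_v=\sum_{u\in C_v}w_u$ and $\nu_v=\sum_{u\in C_v}(w_u/c_v)\,\nu_u$\\
Set $w_v=\min\{W_{v,v^\uparrow},c_v\}$ if $v\ne r$, and $w_v=0$ if $v=r$\\
Set $s_v=c_v-w_v$
}
Output $H_{a,b}=4\sum_{v\notin K}s_v\,\nu_v(a)\,\nu_v(b)$ for each pair $\{a,b\}$ of distinct terminals
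\caption{\vote}\label{alg:vote}
\end{algorithm2e}

The predictor behind this construction appears only in the analysis. Given $x\in\spin^K$, the \textbf{vote} of a node is $y_v=\sum_a\nu_v(a)\,x_a$. Draw $\theta$ uniformly from $(-\frac12,\frac12)$ and label the root by the sign of $y_r-\theta$. Any other node gets $+1$ if $y_v>\theta+\frac12$, gets $-1$ if $y_v<\theta-\frac12$, and otherwise copies its parent. The undecided interval prevents small oscillations of the vote from cutting heavy edges.

\clock, given in Algorithm~\ref{alg:clock}, works with lengths, and its labels are the terminals themselves. Order the terminals by distance from $r$, breaking ties once and for all. Let $t(v)$ be the first terminal of $K_v$ in this order, and let $h(v)=d(v,t(v))$.

\begin{algorithm2e}[h]
Draw $U$ uniformly from $[0,1)$, and set $\rho(r)=0$ and $f(r)=t(r)$\\
\For{each node $u\ne r$, parents before children, with $v=u^\uparrow$}{
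Set $\rho(u)=\rho(v)+\ln\bigl(1+\ell_{u,v}/h(u)\bigr)$, which is $+\infty$ if $u$ is a leaf\\
\eIf{the interval $(\rho(v),\rho(u)]$ meets $U+\Z$}{Set $f(u)=t(u)$}{Set $f(u)=f(v)$}
}
\caption{\clock}\label{alg:clock}
\end{algorithm2e}

To see the lines, reveal the terminals in the above order. Each new terminal $a$ is joined by a line to the subtree spanned by $r$ and the earlier terminals. This is how the hinge lines of~\cite{VCGZ11} are created. \clock\ gives an upper segment of the line the label of its upper endpoint, and gives the rest to $a$.

\begin{remark}
Descending from a Steiner node to a random child also underlies the unweighted construction of~\cite{GR16}. In \vote\ the descent follows the trimmed weights, and the lower bound $\Phi_H\ge\Phi_T$ is proved with a potential function, in the spirit of Burkholder's method for martingale inequalities~\cite{Bur84}. By Theorem~\ref{th:lb2e}(iii), the usual route to this bound, which is to take $H$ to be a mixture, cannot reach quality $4$.
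\end{remark}

\begin{remark}
Working downward and handing nodes to a nearest terminal below is Gupta's scheme~\cite{Gup01}. Ordering terminals by distance from the root appears in~\cite{FKT19}. If all leaves have the same depth, \clock\ changes labels at a randomly shifted geometric sequence of heights, which is the optimal randomized strategy for online bidding~\cite{CKNY08}. The last step in the proof of Lemma~\ref{lm:binary} follows the matching lower bound for that problem. The function $\rho$, a one-sided version of the quasihyperbolic distance~\cite{GP76}, lets the same constant work on every tree.
\end{remark}

\section{Quality analysis and implementation}\label{s:analysis}
Our first upper bound matches Theorem~\ref{th:lb4}(i).

\begin{theorem}\label{th:ub4}
For every weighted tree and every set of terminals, \vote\ outputs a cut sparsifier of quality $4$.
\end{theorem}
The second matches parts (i) and (iii) of Theorem~\ref{th:lb2e}.

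\begin{theorem}\label{th:ub2e}
For every tree with lengths and every set of terminals, \clock\ outputs a random contraction $f$ such that
\[
\E\, d\bigl(f(u),f(v)\bigr)\le 2e\,\ell_{u,v}\qquad\text{for all }(u,v)\in E .
\]
In particular, $f$ has expected distortion $2e$. Moreover, every weighted tree has a flow sparsifier of quality $2e$ that is a mixture of contractions.
\end{theorem}
Makarychev and Makarychev~\cite{MM10} discovered that sparsification is dual to Lipschitz extension. Applying this duality to a single tree, and averaging over the random shift of \clock, we obtain the following result. A real tree is a metric space in which any two points are joined by a unique arc, and this arc is a geodesic.

\begin{theorem}\label{th:ext}
Let $\ve>0$.
\begin{itemize}
\item[(i)] Every $1$-Lipschitz map from a set of nodes of a finite tree into an $L_1$ space has a $(4+\ve)$-Lipschitz extension to all nodes.
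\item[(ii)] Every $1$-Lipschitz map from a set of nodes of a finite tree into a Banach space has a $2e$-Lipschitz extension to all nodes. From an arbitrary nonempty subset of a real tree there is a $(2e+\ve)$-Lipschitz extension to the whole tree.
\end{itemize}
\end{theorem}
By Theorems~\ref{th:lb4}(ii) and~\ref{th:lb2e}(ii), neither $4$ nor $2e$ can be lowered.

We now turn to running times, counted in operations on real numbers. \clock\ makes one upward pass to find $t$ and $h$, and one downward pass to find $\rho$ and $f$. Its time is $\scO(|V|)$. For \vote, the distributions $\nu_v$ need not be stored. After computing $c_v$, $w_v$ and $s_v$, a downward pass gives $P_v=\nu_r(K_v)$ and $Q_v=\sum_z s_z/P_z^2$, where $z$ ranges over the Steiner nodes on the path from $r$ to $v$. If $v$ is the lowest common ancestor of $a$ and $b$, then $H_{a,b}=4P_aP_bQ_v$. Thus $H$ has a description of linear size that is built in linear time, and it can be written out in time $\scO(|V|+|K|^2)$.

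\appendix

\section*{Proof of Theorem~\ref{th:lb4}}
We first construct two martingales, and then turn one into a labeling and the other into a flow.

Fix integers $k,n\ge2$ and let $\lambda=1+1/k$. Define a walk with position $S_j$ and direction $\phi_j$, starting from $S_0=\phi_0=0$. Given the past, $\phi_j\in\spin$ has mean $\phi_{j-1}/\lambda$, and $S_j=S_{j-1}+\phi_j$. Let $\tau$ be the first time at which $|S_j|=k$. For $0\le j\le n-1$ set
\[
Y_j=\frac12\Bigl(\frac{S_{j\wedge\tau}}{k}+\phi_{j\wedge\tau}\Bigr),
\qquad
M_j=\lambda^{j\wedge\tau}\phi_{j\wedge\tau}.
\]
Then $|Y_j|<1$ for $j<\tau$, and $|Y_j|=1$ for $j\ge\tau$ because $S_\tau=k\phi_\tau$. In the last step, draw $Y_n\in\spin$ with conditional mean $Y_{n-1}$, and set $M_n=M_{n-1}$.

For $1\le j\le\min\{\tau,n-1\}$ we have
\begin{equation}\label{eq:incr}
Y_j-Y_{j-1}=\tfrac12(\lambda\phi_j-\phi_{j-1}),
\qquad
M_j-M_{j-1}=2\lambda^{j-1}(Y_j-Y_{j-1}).
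\end{equation}
Hence $Y$ and $M$ are martingales starting from $0$, and $|M_j|\le\lambda^j$. Define
\[
\sigma_j=\E(Y_j-Y_{j-1})^2,\qquad A=\sum_{j=1}^{n-1}\lambda^j\sigma_j,\qquad B=\lambda^n\sigma_n .
\]
Every $\sigma_j$ is positive, since the walk survives any given number of steps with positive probability. Orthogonality of martingale increments, (\ref{eq:incr}) and $Y_n^2=1$ give
\begin{equation}\label{eq:orth}
\E[M_nY_n]=\frac{2A}{\lambda},
\qquad
\E\bigl[1-Y_{j-1}^2\bigr]=\sum_{i=j}^n\sigma_i .
\end{equation}

\begin{lemma}\label{lm:tail}
For fixed $k$, $B/A\to0$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Let $R_j=k+1-\phi_jS_j$, which is at least $1$ for $j\le\tau$. On the event $\tau>j-1$, the conditional mean of $R_j=k-\phi_jS_{j-1}$ is $k-\phi_{j-1}S_{j-1}/\lambda=R_{j-1}/\lambda$. So $\lambda^{j\wedge\tau}R_{j\wedge\tau}$ is a positive martingale with mean $k+1$. It follows that $p_j=\lambda^j\Pr(\tau>j)$ is at most $k+1$ for all $j$. Also, $p_0=1$.

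We have $B\le\lambda^n\Pr(\tau>n-1)=\lambda p_{n-1}$. By (\ref{eq:incr}), $\sigma_j\ge\frac14(\lambda^2-1)\Pr(\tau>j-1)$ for $j<n$. Therefore
\[
\frac BA\le\frac{4}{\lambda^2-1}\cdot\frac{p_{n-1}}{p_0+\dots+p_{n-2}} .
\]
If $\sum_jp_j$ diverges, this tends to $0$ because $p_j$ is bounded. If the series converges, it tends to $0$ because $p_{n-1}$ does.
\end{proof}

\begin{proofof}{Theorem~\ref{th:lb4}}
Let $N=4k(k+1)$, and let $T$ be the complete $N$-ary tree of depth $n$. Each edge between depths $j-1$ and $j$ gets weight $\lambda^j/N^j$ and length $N\sigma_j/(4(N-1))$. Thus
\[
\Lambda:=\sum_{(u,v)\in E}W_{u,v}\,\ell_{u,v}=\frac{N(A+B)}{4(N-1)} .
\]
All transition probabilities of our process are multiples of $1/N$. We can therefore assign to each node of depth $j$ a history of the first $j$ steps, so that the children of every node carry its continuations in exactly the right proportions. A uniformly random descent from the root then reproduces the process. Write $Y(u)$ and $M(u)$ for the values at node $u$, and label each leaf $a$ by $x_a=Y(a)$.

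For $u$ of depth $j$, let $F_u=M(u)/N^j$. Then $F$ vanishes at the root, $|F_u|\le W_{u,u^\uparrow}$ elsewhere, and $F_v=\sum_{u\in C_v}F_u$ at every internal node. Hence every $z\in\R^V$ that extends $x$ satisfies
\begin{equation}\label{eq:flow}
\sum_{(u,v)\in E}W_{u,v}|z_u-z_v|\ \ge\ \sum_{u\ne\mathrm{root}}F_u\,(z_u-z_{u^\uparrow})=\sum_{a\in K}F_ax_a=\E[M_nY_n]=\frac{2A}{\lambda} .
\end{equation}
In particular, $\Phi_T(x)\ge A/\lambda$.

Let $\pi$ be a uniformly random automorphism of the rooted tree, and let $x^\pi_a=x_{\pi(a)}$. Since $\pi$ preserves the weights, the lower bound in (\ref{eq:flow}) also holds for extensions of $x^\pi$. Two independent uniform leaves below a node $v$ disagree with probability $\frac12(1-Y(v)^2)$. They lie below distinct children of $v$ with probability $(N-1)/N$. So, if the lowest common ancestor of two leaves $a$ and $b$ has depth $j-1$, then (\ref{eq:orth}) gives
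\begin{equation}\label{eq:lip}
\Pr\bigl(x^\pi_a\ne x^\pi_b\bigr)\le\frac{N}{2(N-1)}\sum_{i=j}^n\sigma_i=d(a,b).
\end{equation}
If $H$ is a cut sparsifier of quality $q$, then (\ref{eq:lip}) and (\ref{eq:volume}) imply
\[
\frac A\lambda\le\E\,\Phi_H(x^\pi)\le\sum_{\{a,b\}}H_{a,b}\,d(a,b)\le q\Lambda .
\]
For (ii), map a leaf $a$ to the function $\pi\mapsto x^\pi_a/2$, in the $L_1$ space of the uniform measure on automorphisms. This map is $1$-Lipschitz by (\ref{eq:lip}). Let $G$ be a $q$-Lipschitz extension. Applying (\ref{eq:flow}) to $z_u=2G(u)(\pi)$ and averaging over $\pi$ again gives $A/\lambda\le q\Lambda$. In both cases,
\[
q\ \ge\ 4\cdot\frac{k}{k+1}\cdot\frac{N-1}{N}\cdot\frac{A}{A+B} .
\]
Take $k$ large, and then take $n$ large using Lemma~\ref{lm:tail}.
\end{proofof}

\section*{Proof of Theorem~\ref{th:lb2e}}
The three parts follow from one inequality. The \textbf{level} of a node is its distance from the leaves, and the level of an edge is that of its upper endpoint. On the space $X$ of signed measures on $K$ with total mass zero, define the norm
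\[
\|\mu\|=\sum_{u\ne\mathrm{root}}|\mu(K_u)| .
\]
Point masses satisfy $\|\delta_a-\delta_b\|=d(a,b)$. Let $D=\lceil\sqrt n\,\rceil$, and for $1\le j\le n$ let
\[
\gamma_j=\frac1{\max\{D,\,j-D-1\}} .
\]
This sequence is nonincreasing and lies in $[1/n,1]$.

\begin{lemma}\label{lm:binary}
Assign to each node $v$ a signed measure $\mu_v$ on $K$ with total mass one, with $\mu_a=\delta_a$ at the leaves. Let $\beta_j$ be the average of $\|\mu_u-\mu_v\|$ over the edges $(u,v)$ of level $j$. Then
\[
\sum_{j=1}^n\gamma_j\beta_j\ge\bigl(2e-o(1)\bigr)\sum_{j=1}^n\gamma_j ,
\]
where the term $o(1)$ depends only on $n$.
\end{lemma}
\begin{proof}
We may assume $\sum_j\gamma_j\beta_j\le6\sum_j\gamma_j$, and hence $\sum_j\beta_j\le6n^2$. Let $v_0$ be a uniformly random leaf, and let $v_j$ be its ancestor of level $j$. For $1\le i,j\le n$ set
\[
\beta_j(i)=\E\sum_{u\text{ of level }i-1}\bigl|\mu_{v_j}(K_u)-\mu_{v_{j-1}}(K_u)\bigr| .
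\]
Then $\beta_j=\sum_i\beta_j(i)$. By the triangle inequality, $\beta_j(i)$ is nonincreasing in $i$.

Fix $i$ with $D<i\le n-D$, and write $m=i+D$ and $I=K_{v_{i-1}}$. We have $\mu_{v_0}(I)=1$. Given $v_m$, the node $v_{i-1}$ is uniform among $2^{D+1}$ descendants of $v_m$. Therefore
\[
\E\,\mu_{v_m}(I)=2^{-D-1}\,\E\,\mu_{v_m}(K_{v_m})\le2^{-D-1}\bigl(1+\E\|\mu_{v_m}-\mu_{v_0}\|\bigr)\le\eta ,
\]
where $\eta=2^{-D-1}(1+6n^2)=o(1)$. The measure $\mu_{v_j}-\mu_{v_{j-1}}$ has total mass zero, so the sum in the definition of $\beta_j(i)$ is at least twice any one of its terms. Choosing the term of $I$ and telescoping over $j$, we obtain
\[
\sum_{j\le i+D}\beta_j(i)\ge2(1-\eta).
\]
Divide by $i$ and sum over $D<i\le n-D$. The conditions $i>D$ and $j\le i+D$ together say that $i>1/\gamma_j$, so
\begin{equation}\label{eq:bid}
2(1-\eta)\sum_{i=D+1}^{n-D}\frac1i\ \le\ \sum_{j=1}^n\ \sum_{1/\gamma_j<i\le n}\frac{\beta_j(i)}{i} .
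\end{equation}
For positive integers $J<L$ we have $\sum_{J<i\le L}1/i\le\ln(L/J)\le L/(eJ)$. A nonnegative nonincreasing sequence is a nonnegative combination of indicators of initial segments $\{1,\dots,L\}$. Hence the inner sum on the right of (\ref{eq:bid}) is at most $\gamma_j\beta_j/e$. To conclude, note that
\[
\sum_{i=D+1}^{n-D}\frac1i=\tfrac12\ln n-\scO(1),
\qquad
\sum_{j=1}^n\gamma_j\le3+\ln\frac nD\le3+\tfrac12\ln n .
\]
\end{proof}

\begin{proofof}{Theorem~\ref{th:lb2e}}
For (i) and (iii), let $f$ be the random retraction in question and let $\mu_v$ be the law of $f(v)$. By convexity of the norm, $\|\mu_u-\mu_v\|\le\E\,d(f(u),f(v))$.

(i) Let $\alpha$ be the expected distortion. Average the inequality $\E\,d_f(a,b)\le\alpha\,d(a,b)$ over the pairs of leaves whose lowest common ancestor has level $m$. This gives $2\sum_{j\le m}\beta_j\le2\alpha m$ for every $m$. Since $\gamma_j$ is nonincreasing, summation by parts yields $\sum_j\gamma_j\beta_j\le\alpha\sum_j\gamma_j$.

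(ii) Fix a leaf $a_0$, and map each leaf $a$ to $\delta_a-\delta_{a_0}\in X$. Given an $\alpha$-Lipschitz extension $G$, take $\mu_v=G(v)+\delta_{a_0}$. Then $\beta_j\le\alpha$ for all $j$.

(iii) Divide a total weight $\gamma_j$ equally among the edges of level $j$. For the mixture $H=\E\,T_f$, inequality (\ref{eq:volume}) gives
\[
\sum_j\gamma_j\beta_j\le\sum_{(u,v)\in E}W_{u,v}\,\E\,d\bigl(f(u),f(v)\bigr)=\sum_{\{a,b\}}H_{a,b}\,d(a,b)\le q\sum_j\gamma_j .
\]
In each case Lemma~\ref{lm:binary} completes the proof.
\end{proofof}

\section*{Proof of Theorem~\ref{th:ub4}}
As explained in Section~\ref{s:alg}, it suffices to consider one rooted block. We show that trimming is harmless, and then prove the two inequalities separately.

\begin{lemma}\label{lm:trim}
Replacing every weight $W_{v,v^\uparrow}$ by $w_v$ does not change $\Phi_T$.
\end{lemma}
\begin{proof}
Make the replacements one at a time, children before parents. Suppose that the weight above a Steiner node $v$ is lowered to $c_v$. If a labeling cuts this edge, flipping the label of $v$ saves $c_v$ on it and costs at most $c_v$ on the edges to the children. So, under the new weights, some optimal labeling does not cut this edge. That labeling has the same cutsize under the old weights.
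\end{proof}

\begin{lemma}\label{lm:upper}
$\Phi_H\le4\,\Phi_T$.
\end{lemma}
\begin{proof}
For a node $u$, let $\Sigma_u=\sum_v s_v\,\nu_v(K_u)$, where $v$ ranges over the proper ancestors of $u$. We claim that $\Sigma_u=w_u$. Both sides vanish at the root. If the claim holds at $z=u^\uparrow$, then
\[
\Sigma_u=\frac{w_u}{c_z}\,(s_z+\Sigma_z)=\frac{w_u}{c_z}\,(s_z+w_z)=w_u .
\]
If $v$ is not a proper ancestor of $u$, then $\nu_v(K_u)\in\{0,1\}$. Hence, for $u\ne r$,
\[
\load_H(u,u^\uparrow)=4\sum_{v\notin K}s_v\,\nu_v(K_u)\bigl(1-\nu_v(K_u)\bigr)\le4\Sigma_u=4w_u\le4W_{u,u^\uparrow} .
\]
Now apply (\ref{eq:load}).
\end{proof}

\begin{lemma}\label{lm:lower}
$\Phi_T\le\Phi_H$.
\end{lemma}
\begin{proof}
Fix $x\in\spin^K$ and let $y_v\in[-1,1]$ be the votes. Under $\nu_v$, the positive terminals have mass $(1+y_v)/2$ and the negative ones have mass $(1-y_v)/2$. Thus
\[
\Phi_H(x)=\sum_{v\notin K}s_v\,(1-y_v^2).
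\]
Set $m_r=y_r/2$. Going down the tree, let $m_u$ be the point of $[y_u-\frac12,\,y_u+\frac12]$ nearest to $m_{u^\uparrow}$. By induction, $|m_u|\le\frac12$ and $|y_u-m_u|\le\frac12$ at every node. In particular, $m_a=x_a/2$ at every leaf $a$.

For $\theta$ uniform in $(-\frac12,\frac12)$, label each node $u$ by the sign of $m_u-\theta$. With probability one, this is the predictor of Section~\ref{s:alg}. It extends $x$, and it cuts the edge above $u$ with probability $|m_u-m_{u^\uparrow}|$. By Lemma~\ref{lm:trim},
\begin{equation}\label{eq:round}
\Phi_T(x)\le\sum_{u\ne r}w_u\,|m_u-m_{u^\uparrow}| .
\end{equation}
We bound this sum using the potential
\[
\Psi(y,m)=\tfrac34+m^2-2my=(1-y^2)+(y-m)^2-\tfrac14 .
\]
Write $\Psi_u=\Psi(y_u,m_u)$. The second expression shows that $\Psi_u\le1-y_u^2$ at every node, and that $\Psi_a=0$ at every leaf.

Let $u$ be a child of $v$, and let $\delta=|m_u-m_v|$. If $\delta>0$, then $|y_u-m_u|=\frac12$ and $|y_u-m_v|=\frac12+\delta$. So in all cases
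\[
\Psi(y_u,m_v)-\Psi_u=\delta+\delta^2\ge\delta .
\]
The function $\Psi$ is affine in $y$, and $\sum_{u\in C_v}w_uy_u=c_vy_v$. Therefore
\[
\sum_{u\in C_v}w_u\bigl(|m_u-m_v|+\Psi_u\bigr)\le\sum_{u\in C_v}w_u\,\Psi(y_u,m_v)=c_v\Psi_v .
\]
Sum over all Steiner nodes $v$. Since $\Psi_a=0$ at the leaves, $w_r=0$ and $s_v\ge0$, we get
\[
\sum_{u\ne r}w_u\,|m_u-m_{u^\uparrow}|\le\sum_{v\notin K}(c_v-w_v)\Psi_v\le\sum_{v\notin K}s_v(1-y_v^2)=\Phi_H(x).
\]
Together with (\ref{eq:round}), this proves the lemma.
\end{proof}

Theorem~\ref{th:ub4} follows from Lemmas~\ref{lm:upper} and~\ref{lm:lower}.

\section*{Proof of Theorem~\ref{th:ub2e}}
Again we work in one rooted block, and we now view each edge as a segment. For a point $p$ in the interior of the edge above $u$, set $t(p)=t(u)$ and $h(p)=h(u)+d(p,u)$. Thus $h(p)$ is always the distance from $p$ to a nearest terminal below it. Let $\rho(p)$ be the integral of $1/h$ along the path from $r$ to $p$. At the nodes, this agrees with Algorithm~\ref{alg:clock}.

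\begin{lemma}\label{lm:clock}
Suppose that $p$ is not a leaf, that $p'$ lies on the path from $r$ to $p$, and that $\rho(p)-\rho(p')\le\xi$. Then
\[
h(p')\le d(p',p)+h(p)\le e^{\xi}h(p).
\]
\end{lemma}
\begin{proof}
At distance $s$ above $p$, the function $h$ is at most $h(p)+s$. This gives the first inequality, and also
\[
\xi\ge\int_0^{d(p',p)}\frac{\mathrm{d}s}{h(p)+s}=\ln\frac{h(p)+d(p',p)}{h(p)} .
\]
\end{proof}

\begin{proofof}{Theorem~\ref{th:ub2e}}
The map $f$ fixes the leaves, because $\rho$ is infinite there. To see that its fibers are connected, suppose that $f(u)=a$. Each node either takes its own value of $t$ or copies its parent. So, climbing from $u$ through nodes labeled $a$, we reach a node $z$ with $f(z)=t(z)=a$. Every node on the path from $z$ down to $a$ has $t=a$, and by induction it is labeled $a$. Hence $u$ is joined to $a$ within the fiber.

Call a point a \textbf{checkpoint} if it is the root or its value of $\rho$ lies in $U+\Z$. For a Steiner node $v$ we have $f(v)=t(p')$, where $p'$ is the last checkpoint on the path from $r$ to $v$. Let $u$ be a child of $v$. If the edge from $v$ to $u$, with $v$ excluded, contains no checkpoint, then $f(u)=f(v)$. Otherwise let $p$ be its first checkpoint. Then $f(u)=t(p)$ and $\rho(p)-\rho(p')\le1$. By Lemma~\ref{lm:clock}, both $t(p')$ and $t(p)$ are within distance $e\,h(p)$ of $p'$. In either case,
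\[
d\bigl(f(u),f(v)\bigr)\le2e\sum_ph(p),
\]
where the sum is over the checkpoints of this edge other than $v$. Since $U$ is uniform, the expectation of the sum is the integral of $h\,\mathrm{d}\rho$ along the edge, which equals $\ell_{u,v}$. This proves the bound for each edge. Summing it along paths bounds the expected distortion.

Now let $T$ be any weighted tree. By what we just proved, for all positive lengths $\ell$,
\[
\min_f\sum_{(u,v)\in E}\ell_{u,v}\,\load_{T_f}(u,v)=\min_f\sum_{(u,v)\in E}W_{u,v}\,d\bigl(f(u),f(v)\bigr)\le2e\sum_{(u,v)\in E}W_{u,v}\,\ell_{u,v} ,
\]
where $f$ ranges over the finitely many contractions. By continuity, the same holds for nonnegative $\ell$. As in~\cite{LM10}, the minimax theorem now provides a mixture $H$ of contractions with $\load_H(u,v)\le2e\,W_{u,v}$ on every edge. Being a mixture, $H$ routes every demand that $T$ routes. Conversely, replacing each edge of $H$ by its path in $T$ turns a feasible flow in $H$ into a flow in $T$ that exceeds no weight by more than a factor $2e$.
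\end{proofof}

\section*{Proof of Theorem~\ref{th:ext}}
Let $g$ be the given map and $K$ its domain. The case of a single point is trivial.

(i) Fix positive weights $W$, and let $H$ be the output of \vote. For each $S\subseteq K$, fix a labeling $\chi_S\in\{0,1\}^V$ of least cutsize that extends the indicator of $S$. Extend any $z\in\R^K$ to $V$ by
\[
\widehat z=\min z+\int_{\min z}^{\max z}\chi_{\{a\,:\,z_a>\theta\}}\,\mathrm{d}\theta .
\]
Applying $\Phi_T\le\Phi_H$ to each level set gives
\[
\sum_{(u,v)\in E}W_{u,v}|\widehat z_u-\widehat z_v|\le\sum_{\{a,b\}}H_{a,b}|z_a-z_b| .
\]
The map $z\mapsto\widehat z$ is measurable and $|\widehat z_u|\le\max_a|z_a|$. We may therefore apply it to $g$ at each point of the underlying measure space. Integrating and using (\ref{eq:volume}), we obtain an extension $G$ of $g$ with
\begin{equation}\label{eq:avg}
\sum_{(u,v)\in E}W_{u,v}\|G(u)-G(v)\|_1\le\sum_{\{a,b\}}H_{a,b}\,d(a,b)\le4\sum_{(u,v)\in E}W_{u,v}\,\ell_{u,v} .
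\end{equation}
Let $\mathcal{C}\subseteq\R^E$ consist of the vectors that dominate $\bigl(\|G(u)-G(v)\|_1/\ell_{u,v}\bigr)_{(u,v)\in E}$ coordinatewise for some extension $G$. This set is convex. Suppose that it contains no vector with all coordinates below $4+\ve$. Then separation gives a probability vector $\omega$ with $\langle\omega,\zeta\rangle\ge4+\ve$ for all $\zeta\in\mathcal{C}$. This contradicts (\ref{eq:avg}) for $W_{u,v}=(\omega_{u,v}+\delta)/\ell_{u,v}$ and small $\delta>0$.

(ii) On a finite tree, take $G(v)=\E\,g(f(v))$, with $f$ as in Theorem~\ref{th:ub2e}.

On a real tree nearest terminals need not exist, so we adjust the construction. By completeness of the target, we may assume that $K$ is closed. Let $h(p)=d(p,K)$ and fix a small $\eta>0$. For each $p\notin K$, choose $t(p)\in K$ with $d(p,t(p))\le(1+\eta)h(p)$. Each component of the complement of $K$ is a subtree. Choose a root $r$ in it, and let $\rho(p)$ be the integral of $1/h$ from $r$ to $p$. Lemma~\ref{lm:clock} still holds, because $h$ is $1$-Lipschitz.

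For $\xi\le\rho(p)$, let $p[\xi]$ be the point between $r$ and $p$ at which $\rho$ equals $\max\{0,\eta\lfloor\xi/\eta\rfloor\}$. Define $G=g$ on $K$, and
\[
G(p)=\int_{\rho(p)-1}^{\rho(p)}g\bigl(t(p[\xi])\bigr)\,\mathrm{d}\xi\qquad\text{for }p\notin K .
\]
The integrand is a step function. Along an arc of the component leading away from $r$, the map $G$ is continuous and piecewise continuously differentiable. Its derivative is $\bigl(g(t(p'))-g(t(p''))\bigr)/h(p)$, where $p'=p[\rho(p)]$ and $p''=p[\rho(p)-1]$. By Lemma~\ref{lm:clock}, the norm of this derivative is at most
\[
\frac{(1+\eta)\bigl(h(p')+h(p'')\bigr)+d(p'',p)}{h(p)}\le(1+\eta)\bigl(e^\eta+e^{1+\eta}\bigr)+e^{1+\eta}-1 .
\]
For small $\eta$ this is at most $2e+\ve$. Every arc within a component is a union of at most two such arcs, so $G$ is $(2e+\ve)$-Lipschitz on each component.

By Lemma~\ref{lm:clock} again, all points $t(p[\xi])$ used in $G(p)$ lie within $\scO(h(p))$ of $p$. Hence $G$ is continuous at every point of $K$. Finally, split any arc that meets $K$ at its first and last points in $K$. The two outer parts are controlled by the bound on components and by continuity. The endpoints of the middle part lie in $K$, where $G$ is $1$-Lipschitz. So $G$ is $(2e+\ve)$-Lipschitz on the whole tree. \qed

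\end{document}
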